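# Truncated Horizon Planning with a Noisy Oracle: Statistical & Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Bagnell and Boots (2018) showed that planning $k$ steps ahead with a cost-to-go oracle of accuracy $\epsilon$ loses $O(\epsilon H/k)$, where $H=1/(1-\gamma)$. We ask how far this can be improved, for $2\le k\le H$, when the oracle's errors are also independent across states and have mean zero.

Over MDPs with at most $S$ states, where $S\ge 32H^2$, the minimax loss is $\epsilon H/k^{3/2}$ up to factors polylogarithmic in $S$. For deterministic MDPs we determine it up to a constant and attain it in polynomial time.

For stochastic MDPs the improvement is computationally hard. Assuming the planted dense subgraph conjecture, every polynomial-time planner loses $\Omega(\epsilon H/k)$, for infinitely many $k$, on MDPs with $\mathrm{poly}(k)$ states, vector-valued actions and linear-time Bellman backups. On explicit tables of size $\mathrm{poly}(k)$, the corresponding lower bound is $\epsilon H/k^{11/8+\delta}$ for every $\delta>0$.

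## 1 Introduction

A cost-to-go oracle lets a learner replace a long sequential decision problem by a short one. Imitation learning methods such as AggreVaTe (Ross & Bagnell, 2014) act greedily on the oracle. If the oracle is within $\epsilon$ of the optimal value function $V^*$, this can lose order $\epsilon$ at every step. Truncated Horizon Policy Search (THOR; Sun et al., 2018) looks $k$ steps ahead, and its guarantee is order $\epsilon/k$ per step.

Sun et al. prove a lower bound only for the greedy policy, using an oracle whose errors are arranged to mislead it. One may hope for more from benign errors. Suppose each oracle entry is estimated from its own rollouts of an optimal expert, so that the errors are independent and unbiased. THOR's shaped costs telescope, and only the last oracle value on a trajectory affects the plan. Yet an optimal trajectory passes $k$ oracle values, each of which gives an estimate of the same quantity. Averaging them should reduce the error to $\epsilon/\sqrt k$ and the loss per step to $\epsilon/k^{3/2}$.

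The difficulty is that the planner does not know which trajectories are optimal, and a search over exponentially many policies can fit the noise. We show that this difficulty can be overcome statistically, and that the exponent $3/2$ is the limit. We then show that, under a standard average-case conjecture, it cannot be overcome efficiently. With vector-valued actions, THOR's bound is optimal up to a constant among polynomial-time planners, even for independent unbiased errors.

### 1.1 Related Work and Our Contribution

The closest work is Theorem 3.2 of Sun et al. (2018). Related bounds appear for model predictive control (Lowrey et al., 2019; Sikchi et al., 2021), and the gain from periodic policies is due to Scherrer & Lesner (2012). Lee & Ryu (2023) prove upper and lower bounds of order $1/k$ on the Bellman residual of accelerated value iteration when $\gamma$ is close to one. All of these treat the value error as worst-case.

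Random errors in search heuristics were studied by Huyn et al. (1980). Arias-Castro et al. (2008) study the detection of a path in a graph with noisy vertex values, and our deterministic results use a hidden path and a scan over paths in that spirit. The stochastic upper bound needs a different argument, because a stochastic MDP has no short list of candidate paths.

Computational-statistical gaps in reinforcement learning are known for linear value functions (Kane et al., 2022) and block MDPs (Golowich et al., 2024). Those constructions have exponentially large state or observation spaces. Ours has polynomially many states, and is easy to solve once its distant costs are revealed. We follow the reduction method of Berthet & Rigollet (2013), and borrow a map from bits to Gaussians from Ma & Wu (2015) and Brennan et al. (2018).

To our knowledge, both the minimax rate for independent oracle errors and the computational lower bounds are new.

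## 2 Preliminaries

We consider MDPs with at most $S$ states, finitely many actions, costs $c(s,a)$ and discount factor $\gamma=1-1/H$. Throughout, $2\le k\le H$. The optimal disadvantage is
$$A^*(s,a)=c(s,a)+\gamma\,\mathbb E_{s'\sim P_{sa}}V^*(s')-V^*(s)\ge0 .$$
By telescoping, the *loss* of an agent started at $s_0$ is
$$\mathbb E\sum_{t\ge0}\gamma^tc(s_t,a_t)-V^*(s_0)=\mathbb E\sum_{t\ge0}\gamma^tA^*(s_t,a_t).\tag{1}$$

### 2.1 Noisy Oracles and Truncated Horizon Planners

A *noisy oracle* is a table $\hat V=V^*+\xi$, where the $\xi(s)$ are independent, have mean zero and satisfy $|\xi(s)|\le\epsilon$. Their laws are unknown and may differ between states. The table is drawn once, and the expectation in Eq. 1 includes this draw.

The *distance* from $s$ to $s'$ is the least number of steps in which $s'$ can be reached from $s$ with positive probability. The *ball of radius $k$* around $s$ consists of:

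- the states at distance at most $k$, with their oracle values;
- the actions, costs and transition probabilities of the states at distance less than $k$.

This is the information that defines THOR's $k$-step objective.

A *depth-$k$ planner* knows $S,H,k,\epsilon$. At each step it is shown the ball of radius $k$ around its current state and chooses an action. It may randomize and remember everything it has seen. The model concerns planning within one episode, and does not cover training over many episodes.

A planner is *polynomial-time* if its first $t$ decisions take time polynomial in $t,S,H$ and the description length of what it has been shown.

We use two descriptions of an MDP. A *table* lists every action. An MDP with *product actions* may in addition attach lists of states $N_1,\dots,N_J$ to a state. Each vector $(y_1,\dots,y_J)\in N_1\times\dots\times N_J$ is then an action of cost zero, which moves to $y_j$ for a uniformly random $j$. The Bellman backup over these actions is
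$$\frac{\gamma}{J}\sum_j\min_{y\in N_j}V(y),$$
which takes linear time.

### 2.2 Planted Dense Subgraph

Fix constants $0<\alpha<1/2$, $0<\beta<1/2$ and $0<\lambda<\alpha\beta$. Let
$$\rho=n^{\alpha-1},\qquad q=n^{\beta-1},\qquad p=n^{\lambda-\alpha}.$$
The null distribution is the random graph $G(n,q)$. In the planted distribution, each vertex is planted independently with probability $\rho$. Edges are then independent, with probability $p$ between two planted vertices and $q$ elsewhere.

**Conjecture 2.1.** *For all such constants, no randomized polynomial-time test distinguishes the two distributions with error probabilities summing to at most $1/3$ for all large $n$.*

This is the hard side of the log-density threshold of Bhaskara et al. (2010). It is supported by lower bounds against polynomials of degree $n^{o(1)}$ (Dhawan et al., 2023) and against sum-of-squares relaxations of degree $n^{\Omega(1)}$ (Jones et al., 2023). The *subexponential form* of the conjecture rules out time $\exp(n^\tau)$, for some $\tau>0$ depending on the constants.

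## 3 Effectiveness of a Noisy Oracle over a Truncated Horizon

We begin with a limit that holds regardless of computation.

**Theorem 3.1.** *Let $S\ge32H^2$. For every depth-$k$ planner there is a deterministic MDP with at most $S$ states, and a noisy oracle, on which the loss is*
$$\Omega\left(\frac{\epsilon H}{k}\min\Big\{1,\sqrt{\frac{\ln S}{k}}\Big\}\right).$$

The proof is in Appendix A. The planner must choose among many chains, one of which is slightly cheaper just beyond the horizon. In particular, independent errors give no improvement over THOR's bound when $S$ is exponential in $k$.

### 3.1 Outperforming the Worst-Case Bound

To approach this lower bound, we use half of the horizon to denoise the oracle and the other half to plan. Let $h=\lfloor k/2\rfloor$, and suppose that an estimate $\tilde V(s)$ is computed from the ball of radius $h$ around $s$. Every $h$ steps, compute the optimal $h$-step policy with terminal cost $\tilde V$, and follow it for $h$ steps. This is a depth-$k$ planner.

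Let $\Delta=\|\tilde V-V^*\|_\infty$. Comparing the plan with an optimal policy shows that, given the oracle, the expected discounted disadvantage in a block is at most $2\gamma^h\Delta$. By Eq. 1,
$$\text{loss}\le\frac{2\gamma^h}{1-\gamma^h}\,\mathbb E\Delta\le\frac{6H}{k}\,\mathbb E\Delta.\tag{2}$$
This is the argument of Sun et al., applied to a periodic policy. With $\tilde V=\hat V$ it gives loss $O(\epsilon H/k)$ in polynomial time, including for product actions.

**Theorem 3.2.** *There are depth-$k$ planners with the following guarantees for every noisy oracle.*

*(a) On deterministic MDPs, a polynomial-time planner has loss*
$$O\left(\frac{\epsilon H}{k}\min\Big\{1,\sqrt{\frac{\ln S}{k}}\Big\}\right).$$

*(b) On all MDPs, with any finite number of actions, a planner with unrestricted running time has loss*
$$O\left(\frac{\epsilon H\,(\ln S)^{5/2}}{k^{3/2}}\right).$$

The proof is in Appendix B. Part (b) balances two effects. If the optimal policy spreads over $m$ states at each distance, describing it takes more guesses, but its averaged noise has $m$ times smaller variance. An entropy argument finds a range of distances on which these effects cancel.

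## 4 Limits of Practical Algorithms

The planner of Theorem 3.2(b) enumerates subsets of states. Our main result shows that, under Conjecture 2.1, no efficient planner attains its guarantee.

**Theorem 4.1.** *Assume Conjecture 2.1. Fix an integer $d\ge1$, let $H=k^d$, and normalize $\epsilon=1$. For every polynomial-time planner, each of the following holds for infinitely many depths $k$.*

*(a) There is an MDP with $\mathrm{poly}(k)$ states and product actions, and a noisy oracle, on which the loss is $\Omega(\epsilon H/k)$.*

*(b) For any fixed $\delta>0$, there is a table with $\mathrm{poly}(k)$ states and actions, and a noisy oracle, on which the loss is at least $\epsilon H/k^{11/8+\delta}$.*

*(c) Under the subexponential form of the conjecture, (a) holds even if the product actions are listed in a table, of size $\exp(O(k\ln k))$, and the planner may take time polynomial in that size.*

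The proof is in Appendix C. On all of these instances Theorem 3.2(b) gives loss $O(\epsilon H(\ln k)^{5/2}/k^{3/2})$, so each part is a polynomial separation.

The MDP is a layered random graph whose planted vertices have value zero. A planted vertex can send all of its probability to planted vertices in the next layer. Any other vertex can send at most a $1/J$ fraction there, where $J$ is the number of layers. An exit action with a suitable cost removes the benefit of that fraction, so all unplanted vertices in a layer have exactly the same value. The oracle then gives only a weak hint about membership in the planted set. We show that such hints can be generated without knowing the set.

## 5 Conclusion

With polynomially many states, independent unbiased errors improve THOR's loss per step from $\epsilon/k$ to $\epsilon/k^{3/2}$, up to logarithms, and no further. The improvement is efficient for deterministic MDPs. Under the planted dense subgraph conjecture, efficient planners gain at most a constant factor on stochastic MDPs with product actions.

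Two gaps remain. The power of $\ln S$ for stochastic MDPs lies between $1/2$ and $5/2$. For tables of polynomial size, the best efficient exponent of $k$ lies between $1$ and, conditionally, $11/8$.

## A Proof of Theorem 3.1

Both lower bounds repeat one hard decision. A *gadget with gap $\theta$* is a random acyclic piece of an MDP, with a start state and nonnegative costs, such that:

1. every trajectory leaves it within $k+1$ steps;
2. some policy crosses it at zero cost;
3. certain actions at the start state, called *wrong*, force an expected discounted cost of at least $\gamma^k\theta/3$.

Connect $G=\lfloor H/k\rfloor$ independent gadgets in series, followed by an absorbing state of cost zero. Then $V^*=0$ at the start states and at the absorbing state, and we set $\hat V=0$ there.

**Lemma A.1.** *Let $\bar p$ be the probability of a wrong action, averaged over the $G$ gadgets. Some realization of the MDP has loss at least $\theta H\bar p/(96k)$.*

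*Proof.* Gadget $g\in\{0,\dots,G-1\}$ is reached by time $g(k+1)$. By Eq. 1, the average loss is at least $\gamma^{G(k+1)}G\bar p\,\theta/3$. We have $G\ge H/(2k)$ and $G(k+1)\le2H$. Also $\gamma^{2H}\ge1/16$, since $H\ge2$. ∎

*Proof of Theorem 3.1.* Let
$$W=\Big\lfloor \frac S{2H}\Big\rfloor\ge\max\{16,\sqrt S\},\qquad\theta=\frac\epsilon5\min\Big\{1,\sqrt{\frac{\ln W}{k}}\Big\}.$$
The start state of a gadget has $W$ actions, each leading to its own chain of $k$ states. One chain, chosen uniformly, is good. Leaving the last state of any other chain costs $\theta$, and all remaining costs are zero. The MDP has $G(kW+1)+1\le S$ states.

On the chains, let $\hat V(s)\in\{\pm\epsilon/2\}$ have mean $V^*(s)\in[0,\theta]$, independently. This is a noisy oracle.

When the planner acts at a start state, it has not seen the final costs of that gadget. Its only information about the good chain is the oracle on that gadget. Let $P_i$ be the law of these oracle values when chain $i$ is good. Let $Q$ be their law when every chain has the values of a bad chain.

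The laws $P_i$ and $Q$ differ in $k$ coordinates. In each, a fair coin is compared with a coin of bias at most $\theta/\epsilon\le1/5$. Bounding each divergence by $\chi^2$ gives
$$\mathrm{KL}(P_i\|Q)\le5k\theta^2/\epsilon^2\le\tfrac15\ln W.$$
This also bounds the mutual information between the good index and the oracle. By Fano's inequality, the planner picks the good chain with probability at most $1/5+\ln2/\ln W<1/2$. Lemma A.1 completes the proof. ∎

## B Proof of Theorem 3.2

By Eq. 2, it suffices to estimate $V^*(s)$ from the ball of radius $h$ around $s$. All ties are broken by a fixed rule.

### B.1 Deterministic MDPs

For each state $b$ reachable from $s$ in exactly $h$ steps, compute a walk $s=s_0,\dots,s_h=b$ of least discounted cost. Let $C_j$ be the discounted cost of its first $j$ steps.

If $s_1,\dots,s_h$ are distinct, give the walk the score
$$\frac1h\sum_{j=1}^h\big(C_j+\gamma^j\hat V(s_j)\big).$$
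Otherwise, its score is the exact cost of following the walk until it first closes a cycle and then repeating that cycle forever. Let $\tilde V(s)$ be the least score. This takes polynomial time.

Suppose first that $\hat V$ is replaced by $V^*$. Every score is then at least $V^*(s)$. If $b$ is the state that an optimal policy reaches after $h$ steps, the chosen walk has $C_h+\gamma^hV^*(b)\le V^*(s)$. All of its actions therefore have zero disadvantage, and its score equals $V^*(s)$ in either case.

The walks do not depend on the oracle. The noise in each score is thus sub-Gaussian with variance proxy $\epsilon^2/h$. There are at most $S^2$ pairs $(s,b)$, so
$$\mathbb E\Delta\le\epsilon\sqrt{2\ln(2S^2)/h}.$$
We use $\tilde V=\hat V$ instead when this bound exceeds $\epsilon$. This proves (a). ∎

### B.2 General MDPs

If $h\ge S$, the ball determines $V^*(s)$ exactly, so assume $h<S$. Let $\Sigma_j$ be the set of states at distance exactly $j$ from $s$. The distance from $s$ increases by at most one per step, so a trajectory cannot skip any $\Sigma_j$ on its way out.

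We represent discounting by killing the process with probability $1-\gamma$ after each step. Start from a state $y$ at distance at most $j$. Let $X_j$ be the first state visited in $\Sigma_j$, or $\dagger$ if the process is killed first. All value functions are zero at $\dagger$.

For a deterministic stationary policy $\pi$, let $c_j^\pi(y)$ be the expected cost incurred before this time. Define
$$(T_jf)(y)=\min_\pi\big\{c_j^\pi(y)+\mathbb E^\pi_yf(X_j)\big\}.$$
For $j\le h$, this operator can be computed from the ball. It is monotone, and $T_jV^*=V^*$, with the minimum attained by an optimal policy $\pi^*$. Hence
$$f\ge V^*\text{ on }\Sigma_j\quad\Longrightarrow\quad0\le(T_jf-V^*)(y)\le\mathbb E_y^{\pi^*}(f-V^*)(X_j).\tag{3}$$

Put $\Lambda=\lceil\log_2(S+1)\rceil+6$.

**Lemma B.1.** *Let $0<\theta\le2\epsilon$ and $L=\lceil2^{15}\Lambda^3\epsilon^2/\theta^2\rceil$. Let $r\le h$ and $i=r-\Lambda L\ge0$. Suppose a fixed function $F$ satisfies $V^*\le F\le V^*+\theta$ on $\Sigma_r$. Using only the oracle values at distances strictly between $i$ and $r$, one can compute $F'$ such that, with probability at least $1-S^{-12}$,*
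$$V^*\le F'\le V^*+\Big(1-\frac1{4\Lambda}\Big)\theta\quad\text{on }\Sigma_i.$$

*Proof.* Extend $F$ inward by $T_rF$. By Eq. 3, it still satisfies $V^*\le F\le V^*+\theta$. Fix $y\in\Sigma_i$, and let $\mu_u^\pi$ be the law of $X_u$ under $\pi$ started at $y$. For a vector $0\le\omega\le\mu_u^\pi$ on $\Sigma_u$, define
$$\Phi_u(\pi,\omega;f)=c_u^\pi(y)+\langle\mu_u^\pi-\omega,F\rangle+\langle\omega,f\rangle.$$
Since $F\ge V^*$, we always have
$$\Phi_u(\pi,\omega;V^*)\ge V^*(y).\tag{4}$$

**The estimator.** A *guess* is a triple $(t,m,B)$ with $i+L<t\le r$, $m\in\{1,2,4,\dots,2^{\Lambda-1}\}$, $B\subseteq\Sigma_t$ and $|B|\le m$. Given a guess, put $Z=F-\frac\theta2\mathbf 1_B$ on $\Sigma_t$.

For each $u\in[t-L,t-1]$, let $(\pi_u,\omega_u)$ minimize $\Phi_u(\pi,\omega;T_tZ)$ subject to $0\le\omega\le\min\{\mu^\pi_u,16/m\}$ pointwise. The score of the guess is
$$\frac1L\sum_{u=t-L}^{t-1}\Phi_u(\pi_u,\omega_u;\hat V).$$
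Let $F'(y)$ be the least score plus $\theta/(8\Lambda)$.

**The noise is small for every guess.** The pairs $(\pi_u,\omega_u)$ do not depend on the oracle values being used. The noise in a score is $L^{-1}\sum_u\langle\omega_u,\xi\rangle$, and its squared coefficients sum to at most $16/(mL)$. By Hoeffding's inequality, it exceeds $\theta/(8\Lambda)$ in absolute value with probability at most $2e^{-16\Lambda m}$.

For each $m$, there are at most $S^2$ pairs $(y,t)$ and at most $(S+1)^m\le e^{\Lambda m}$ sets $B$. The total failure probability is at most $4S^2e^{-15\Lambda}\le S^{-12}$.

Outside this event, Eq. 4 gives $F'\ge V^*$. For the upper bound, it suffices to find a guess whose noiseless score is at most $V^*(y)+\theta-\theta/(2\Lambda)$.

**Choosing $t$.** Write $\mu_j=\mu_j^{\pi^*}$, including its mass at $\dagger$. Along a trajectory of $\pi^*$, let $\ell_j=-\log_2\mu_j(X_j)$. The entropy $\mathbb E\ell_j$ lies in $[0,\Lambda-6]$.

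Start with $t=r$. While some $u\in[t-L,t-1]$ has $\mathbb E\ell_u<\mathbb E\ell_t-1$, replace $t$ by $u$. There are at most $\Lambda-6$ replacements. We therefore end with $t>i+L$ and
$$\mathbb E\ell_u\ge\mathbb E\ell_t-1\quad\text{for all }u\in[t-L,t-1].$$

**Choosing $m$.** Fix such a $u$. The number of integers $a\in[0,\Lambda-1]$ with $\ell_t\le a\le\ell_u+4$ is at least
$$\ell_u+3-\ell_t-(\ell_u+5-\Lambda)_+.$$
Since $\Pr[\ell_u>\log_2(S+1)+x]\le2^{-x}$, the last term has mean at most $\int_1^\infty2^{-x}dx<1$. The expected number of such integers is thus at least $1$.

Averaging over $u$ and $a$, we find $m=2^a$ for which the events
$$E_u=\{\mu_u(X_u)\le16/m\ \text{ and }\ \mu_t(X_t)\ge1/m\}$$
satisfy $L^{-1}\sum_u\Pr[E_u]\ge1/\Lambda$.

**Choosing $B$.** Let
$$B=\{x\in\Sigma_t:\mu_t(x)\ge1/m,\ F(x)-V^*(x)\ge\theta/2\}.$$
Then $|B|\le m$ and $0\le Z-V^*\le\theta$. Moreover, $Z-V^*\le\theta/2$ wherever $\mu_t\ge1/m$.

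Let $\omega^*$ be $\mu_u$ restricted to the states with $\mu_u\le16/m$. We use, in order, $T_tZ\ge V^*$, the minimality of $(\pi_u,\omega_u)$, and Eq. 3 with the strong Markov property:
$$\begin{aligned}
\Phi_u(\pi_u,\omega_u;V^*)&\le\Phi_u(\pi_u,\omega_u;T_tZ)\le\Phi_u(\pi^*,\omega^*;T_tZ)\\
&\le V^*(y)+\theta\Pr[\mu_u(X_u)>16/m]+\mathbb E\big[(Z-V^*)(X_t);\ \mu_u(X_u)\le16/m\big]\\
&\le V^*(y)+\theta-\tfrac\theta2\Pr[E_u].
\end{aligned}$$
Averaging over $u$ proves the lemma. ∎

*Proof of Theorem 3.2(b).* Start with $r=h$ and $F=\hat V+\epsilon$ on $\Sigma_h$. Apply Lemma B.1 repeatedly, moving inward, with
$$\theta_j=2\epsilon\Big(1-\frac1{4\Lambda}\Big)^j$$
in round $j=0,1,\dots$. Each round uses oracle values that no earlier round has used, so the lemma applies conditionally on the earlier rounds.

Round $l$ needs a distance of at most $2^{16}\Lambda^4\epsilon^2/\theta_l^2$. If $j$ is the first round that does not fit, summing the geometric series gives $h<2^{18}\Lambda^5\epsilon^2/\theta_j^2$. Hence
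$$\theta_j\le2^9\epsilon\Lambda^{5/2}/\sqrt h.$$

With the current $r$ and $F$, let $\tilde V(s)$ be $(T_rF)(s)$ clipped to $[\hat V(s)-\epsilon,\hat V(s)+\epsilon]$. Its error is at most $\theta_j$ if all rounds succeed, and at most $2\epsilon$ always. There are at most $S$ rounds for each of at most $S$ states. Therefore
$$\mathbb E\Delta\le2^9\epsilon\Lambda^{5/2}/\sqrt h+2\epsilon S^{-10}.$$
Since $h<S$, Eq. 2 gives the claim. ∎

## C Proof of Theorem 4.1

### C.1 The Graphs

Fix $0<\delta\le1/10$, taking $\delta=1/10$ for parts (a) and (c). Set
$$\alpha=\tfrac12-\delta,\qquad\beta=\tfrac\delta2,\qquad\lambda=\beta(\tfrac12-2\delta),\qquad J=\lfloor n^\kappa\rfloor,$$
where $0<\kappa\le\beta(\frac14-2\delta)$. We take the largest allowed $\kappa$ in parts (a) and (b). Since $\lambda<\alpha\beta$, Conjecture 2.1 applies.

A *planted graph* has a set $U$ that contains each vertex independently with probability $\rho/2$. Pairs inside $U$ are joined with probability $p$, and other pairs with probability $2q$. A *null graph* is the same with $U=\emptyset$.

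Fix $J^2$ disjoint cells $C_{i,j}$ of $\lfloor n/J^2\rfloor$ vertices each. Layer $i$ is $\bigcup_jC_{i,j}$. For $x$ in layer $i<J$, let $N_j(x)$ be its set of neighbors in $C_{i+1,j}$. Call a planted graph *good* if:

- **(G1)** $U$ meets layer 1, and $U$ meets every $N_j(x)$ for every $x\in U$ in a layer $i<J$;
- **(G2)** no vertex outside $U$ has two neighbors in $U$.

Condition (G1) fails with probability at most $nJ\exp(-\Omega(n^{\lambda-2\kappa}))+o(1)=o(1)$. Condition (G2) fails with probability at most $n(2q\rho n)^2=4n^{2\beta-2\delta}=o(1)$.

### C.2 The MDP

We turn a graph into a *component* in one of two ways. Each state has a layer and a level, and each of the following moves increases the level by one and costs zero.

**Product component, for (a) and (c).** Each vertex in layer $i$ is a state at level $i$. If $i<J$, it has the product actions $N_1(x)\times\dots\times N_J(x)$. Put $k=J$ and $\nu=1$.

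**Table component, for (b).** Let $L=\lceil n^\beta/J\rceil$.

- Each vertex $x$ in layer $i$ becomes a chain $x^1\to\dots\to x^L$ in that layer, with $x^1$ at level $(i-1)(L+1)+1$.
- If $i<J$, the state $x^L$ has an action that moves to a uniformly random *slot* $[x,j]$, $1\le j\le J$.
- The slot $[x,j]$ belongs to layer $i+1$. For each $y\in N_j(x)$, it has an action leading to $y^1$.

Put $k=J(L+1)-1$ and $\nu=1/\lceil\sqrt L\ln^2n\rceil$.

In both cases the levels run from $1$ to $k$. Define $z(s)=\mathbf 1[x\in U]$ for the states representing a vertex $x$. For a slot, define $z([x,j])=\mathbf 1[N_j(x)\cap U\ne\emptyset]$.

Let $\theta=\nu/2$. For a state in layer $i$ at level $t$, put
$$v(s)=\theta\gamma^{k-t}(1-1/J)^{J-i}.$$
Every state also has an *exit* action, which leaves the gadget. Its cost is $v(s)$ below level $k$, and $\theta(1-z(s))$ at level $k$. Given the graph, the costs at level $k$ are the only part of the component that depends on $U$.

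**Lemma C.1.** *For a null graph or a good planted graph, the optimal cost from $s$ until leaving the gadget is $v(s)(1-z(s))$.*

*Proof.* We use backward induction on the level. The claim holds at level $k$.

If $z(s)=1$ at a lower level, then by (G1) and the definition of $z$, some zero-cost action has $z=1$ at all of its successors. The optimal cost is therefore zero.

If $z(s)=0$, the exit costs $v(s)$. An action within the same layer leads to a state $s'$ with $z(s')=0$, and has value $\gamma v(s')=v(s)$. An action into the next layer reaches a state with $z=0$ with probability at least $1-1/J$, by (G2). Its value is at least $\gamma(1-1/J)v(s')=v(s)$. ∎

A gadget has eight independent components. One, in a uniformly random position, comes from a planted graph conditioned to be good. The other seven come from null graphs. The start state has a zero-cost action to every state at level 1.

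Entering a null component is wrong, since it costs at least $\theta\gamma^k(1-1/J)^{J-1}\ge\theta\gamma^k/3$. By (G1), the planted component can be crossed at zero cost. We thus have a gadget with gap $\theta$, and we connect gadgets as in Appendix A. The MDP has $\mathrm{poly}(n)=\mathrm{poly}(k)$ states, and its costs and probabilities are rationals with $\mathrm{poly}(k)$ bits.

For the oracle, draw independent signs $\sigma_s\in\{\pm1\}$ with $\mathbb E\sigma_s=\nu z(s)$, and set
$$\hat V(s)=v(s)\,(1-\sigma_s/\nu).$$
By Lemma C.1, this has mean $V^*(s)$. Its error is at most $2\theta/\nu=1$, so it is a noisy oracle with $\epsilon=1$.

### C.3 Simulating the Oracle

**Lemma C.2.** *There is a randomized polynomial-time map that takes a graph from Section 2.2 and outputs a graph with signs $(\sigma_s)$. If the input is null, the output is within total variation $o(1)$ of a null graph with its oracle signs. If the input is planted, the output is within $o(1)$ of a good planted graph with its oracle signs.*

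*Proof.* **Step 1: marks.** Give each vertex an independent uniform mark in $\{\pm\}$. For every pair that touches a vertex marked $-$, resample the edge with probability $q$. Let $U$ be the set of planted vertices marked $+$.

Given $U$, the graph has edge probability $p$ inside $U$ and $q$ elsewhere, and is independent of the marks. In the planted case, the marks outside $U$ are independent and equal $+$ with probability $(1-\rho)/(2-\rho)$. Their joint law is within $O(\rho\sqrt n)=o(1)$ of uniform. In the null case they are exactly uniform.

Next, mark every present edge $+$. Turn each non-edge into an edge marked $-$ with probability $q/(1-q)$. A pair not inside $U$ is now an edge with probability $2q$, and its mark is uniform. The expected number of new edges inside $U$ is $O(q\rho^2n^2)=o(1)$.

Define $w_x=\mathbf 1[x\in U]$ for vertices and $w_{xy}=w_xw_y$ for edges. Up to $o(1)$ in total variation, we now have a graph as in Section C.1 whose marks, given the graph and $U$, are independent. A mark is $+$ where $w=1$ and uniform where $w=0$. Conditioning a planted graph to be good changes the law by another $o(1)$.

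For product components, the vertex marks are the required signs. The remaining steps treat table components.

**Step 2: Gaussians.** This step is the rejection sampling device of Ma & Wu (2015) and Brennan et al. (2018). Let $\eta=1/\ln n$, and let $\varphi$ be the standard normal density. Let $g_+$ be the density of $N(\eta,1)$ conditioned on $[-\frac1{3\eta},\frac1{3\eta}]$.

For large $n$ we have $g_+\le\frac43e^{1/3}\varphi\le2\varphi$, so $g_-=2\varphi-g_+$ is a density. Replace each mark $\pm$ by a sample from $g_\pm$. A uniform mark gives exactly $N(0,1)$. A mark $+$ gives $N(\eta,1)$ up to total variation $e^{-\Omega(\ln^2n)}$. We obtain a vector $Y$ whose law, given the graph and $U$, is within $o(1)$ of $N(\eta w,I)$.

**Step 3: a linear formula for $z$.** Define a matrix $M$, which depends only on the graph, by
$$(Mw)(x^\ell)=w_x,\qquad(Mw)([x,j])=w_x-\sum_{y\in N_j(x)}w_{xy}+\sum_{y\in C_{i+1,j}}\big(\mathbf 1[y\in N_j(x)]-2q\big)w_y,$$
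where $x$ is in layer $i$.

Without the terms $-2qw_y$, the slot expression equals $1$ if $x\in U$, and $|N_j(x)\cap U|$ otherwise. By (G1) and (G2), this is $z([x,j])$. With probability $1-o(1)$, every layer contains at most $\rho n/J$ vertices of $U$. On this event,
$$\|Mw-z\|_2\le2q\rho n\sqrt{nJ}\le2n^{\beta+\kappa/2-\delta}=o(1).\tag{5}$$

We claim that $\|M\|=O(\sqrt{L\ln n})$ with probability $1-o(1)$. It suffices to prove this before conditioning on goodness, for a fixed $U$ satisfying the bound on layers. Note that $p\rho n/J=n^\lambda/J\le\sqrt L$, because $2\lambda<\beta$. Split $M$ into three matrices.

- The terms $w_x$ give one entry per row and at most $L+J\le2L$ per column. The norm is at most $\sqrt{2L}$.
- The edge terms give rows with disjoint supports, of sizes $|N_j(x)|$. Each size has mean at most $2qn/J+p\rho n/J\le3L$. By Chernoff's bound all sizes are $O(L)$, so the norm is $O(\sqrt L)$.
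- The last sum is block diagonal, with one block for each cell. The mean of a block is $p-2q$ on $U\times U$ and zero elsewhere, so it has norm at most $p\rho n/J\le\sqrt L$. The centered entries are independent and bounded by $1$, and their variances sum to at most $3L$ in each row and column. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), a centered block has norm at least $x$ with probability at most $2n\exp(-x^2/(6L+2x/3))$. A union bound over blocks gives $O(\sqrt{L\ln n})$.

**Step 4: independent signs.** Choose $\zeta$ with $\Pr[N(\zeta,1)>0]=(1+\nu)/2$. Then $\zeta\le2\nu$ for large $n$. The matrix $K=(\zeta/\eta)M$ has norm $O(1/\sqrt{\ln n})$ with probability $1-o(1)$.

If $\|K\|>1/2$, output arbitrary signs. Otherwise, draw an independent $Y'\sim N(0,I-KK^\top)$ and output the signs of $KY+Y'$. Up to $o(1)$, this vector has law $N(\zeta Mw,I)$, which is within $o(1)$ of $N(\zeta z,I)$ by Eq. 5. Under the last law, the signs are independent with means $\nu z(s)$.

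Carrying out the sampling with $\mathrm{poly}(n)$ bits of precision changes the law of the signs by $o(1)$. ∎

### C.4 The Reduction

Fix a polynomial-time planner. Suppose that its average probability $\bar p$ of a wrong action is at most $1/8$ for all large $n$. We test an input graph as follows.

1. Choose a gadget $g$ and one of its eight positions uniformly at random. Put the output of Lemma C.2 there, and put null components with their oracles in the other seven positions.
2. Generate the other gadgets and their oracles directly, using rejection sampling for goodness.
3. Run the planner until it acts at the start state of gadget $g$, stopping it if it exceeds its time bound. Answer "planted" exactly when it enters the component built from the input.

The test does not know the level-$k$ costs of that component. It does not need them, because those states are at distance at least $k$ from every state occupied during the simulation. The simulation lasts at most $2H$ steps, so the test runs in polynomial time.

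If the input is null, the eight components are independent and identically distributed, up to $o(1)$ in total variation. The test answers "planted" with probability at most $1/8+o(1)$.

If the input is planted, the planner's view is within $o(1)$ of its view in the MDP of Section C.2. The test answers "planted" with probability at least $7/8-o(1)$.

The error probabilities sum to at most $1/4+o(1)$, which contradicts Conjecture 2.1. Hence $\bar p>1/8$ for infinitely many $n$. For each of these, Lemma A.1 gives an MDP with loss at least
$$\frac{\theta H}{768\,k}.$$

**Part (a).** Here $\theta=1/2$, so the loss is $\Omega(H/k)$.

**Part (b).** Here $k=\Theta(n^\beta)$ and $L=\Theta(k^{3/4+2\delta})$, so $\theta=\Theta(k^{-3/8-\delta}/\ln^2k)$. For large $k$, the loss is at least $H/k^{11/8+2\delta}$. Since $\delta$ can be arbitrarily small, the claim follows.

**Part (c).** Use product components and choose $\kappa<\tau$. Each state has at most $n^J+1=\exp(O(k\ln k))$ actions. Listing them and running the planner takes time $\exp(O(n^\kappa\ln n))\le\exp(n^\tau)$ for large $n$. The same test then contradicts the subexponential form of the conjecture, and the loss is again $\Omega(H/k)$. ∎
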